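# Exotic $\mathbb R^4$'s as basins of attraction of width bounded autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beise and Dias Da Cruz found topological restrictions on the basins of attraction of autoencoders whose width is at most the input dimension $n$. We determine how far two of these restrictions can be strengthened. For surjective monotone activation functions and invertible weights, "path-connected" can be replaced by "diffeomorphic to $\mathbb R^n$". Our main result is that without surjectivity this fails even for basins that are homeomorphic to $\mathbb R^n$. Infinitely many different exotic $\mathbb R^4$'s are basins of autoencoders of width four with invertible weights and tanh, logistic, softplus, ELU or SELU activation. For tanh and the logistic function this happens on open sets of parameters. We also determine exactly which finitely generated homology groups a basin can have.

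## 1. Introduction

An autoencoder $F:\mathbb R^n\to\mathbb R^n$ can be iterated, and a pattern $x^*$ counts as stored when the iterates of nearby inputs converge to it. Radhakrishnan, Belkin and Uhler [20] observed that ordinary training stores the training examples in this way, see also [15]. The inputs from which $x^*$ is retrieved form its basin of attraction $B(x^*)$. It is natural to ask what an architecture implies about the shape of this set.

For width at most $n$ and a continuous, monotonically increasing activation function, Beise and Dias Da Cruz [2] obtained three restrictions.

- **(B1)** If some weight matrix has rank less than $n$, all components of $B(x^*)$ are unbounded.
- **(B2)** All components of $\mathbb R^n\setminus B(x^*)$ are unbounded.
- **(B3)** If the activation function is surjective and the weight matrices are invertible, $B(x^*)$ is path-connected.

They also gave a HardTanh autoencoder with a disconnected basin. Related restrictions on narrow classifiers concern boundedness [3, 16], connectivity [19] and, more recently, linking numbers [21, 24]. To our knowledge, neither the smooth structure of basins nor the torsion in their homology has been studied in this setting.

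For a flow, the basin of an asymptotically stable point is diffeomorphic to $\mathbb R^n$ [23]. One may expect the same of a basin of a narrow autoencoder, at least when it has no extra components, holes or other topological defects. In dimension four this can fail for an open set. Some open subsets of $\mathbb R^4$ are *exotic*, that is, homeomorphic but not diffeomorphic to $\mathbb R^4$. They arise from infinite constructions, and we show that the iteration of one finite network can carry out such a construction.

Our results are the following.

- Theorem 2.1 realizes infinitely many pairwise non-diffeomorphic exotic $\mathbb R^4$'s as basins of autoencoders of width four with invertible weights.
- Theorem 2.5 gives the strongest form of (B3): the basin is diffeomorphic to $\mathbb R^n$. For a surjective activation function the same holds for every contractible basin, whatever the ranks. Among piecewise smooth activation functions with positive derivative, exotic basins therefore occur exactly when the surjectivity condition of [2] fails (Corollary 2.6).
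- Theorem 2.8 extends (B2) to a list of homological restrictions, and shows that the list is complete for finitely generated groups.

The exotic manifolds themselves are known [4, 8], and we cite their exoticness. What is new is a dynamical system that generates them, its stability under perturbation, and its realization within the width bound.

### 1.1. Notation

Smooth means $C^\infty$, and for manifolds $\cong$ means diffeomorphic. A *ball* in a manifold is a smoothly embedded closed Euclidean ball. We write $X^\circ$ for the interior of $X$, $U_\varepsilon(x)$ for the open Euclidean ball about $x$, and $\mathbb D\subset\mathbb C$ for the closed unit disk. Homology has integer coefficients.

A network function is a map
$$F=\alpha_L\circ\phi\circ\alpha_{L-1}\circ\dots\circ\phi\circ\alpha_1,\qquad \alpha_j(x)=W_jx+b_j .$$
The activation function $\phi:\mathbb R\to\mathbb R$ acts on each coordinate. It is always assumed to be continuous and monotonically increasing, not necessarily strictly. The width is the largest number of rows of a matrix $W_j$. An autoencoder is a network function $\mathbb R^n\to\mathbb R^n$. It has *full rank* if all $W_j$ are invertible $n\times n$ matrices.

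**Definition 1.1.** A point $x^*$ is **attractive** if $F^k\to x^*$ uniformly on a neighbourhood of $x^*$. Its **basin of attraction** is $B(x^*)=\{x:F^k(x)\to x^*\}$.

The basin is open, it satisfies $F^{-1}(B(x^*))=B(x^*)$, and the convergence is uniform on its compact subsets. The definition in [2] asks only for pointwise convergence. Ours is the usual asymptotic stability, which holds for instance at a fixed point where the Jacobian has spectral radius less than one.

**Definition 1.2.** The function $\phi$ **saturates smoothly** if there is an open half-line on which $\phi$ is bounded and smooth with $\phi'>0$.

Examples are tanh, the logistic function, arctan, softsign, softplus, ELU and SELU.

## 2. Smooth structure and homology of basins of attraction

### 2.1. Exotic basins of attraction

A *slice disk* is a smoothly and neatly embedded disk $\Delta$ in the four-ball. Remove an open tubular neighbourhood of $\Delta$, attach along a $0$-framed meridian the Casson handle $CH^+$ with one positive double point at each stage, and delete the boundary. Call the result $\mathcal R(\Delta)$; an explicit description is given in (3) below. We use the following known facts.

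- $\mathcal R(\Delta)$ is homeomorphic to $\mathbb R^4$, by Freedman's theorem [9].
- If the knot $\partial\Delta$ is nontrivial, $\mathcal R(\Delta)$ is not diffeomorphic to $\mathbb R^4$. This is due to Bižaca and Gompf [4] for a disk bounded by the $(-3,-3,3)$ pretzel knot, and to Eli, Hom and Lidman [8, Theorem 1.1] in general.
- The standard disks for the sums of torus knots $T_{2,m}\#T_{2,-m}$, with $m\ge3$ odd, give pairwise non-diffeomorphic manifolds [8, Corollary 1.2].

**Theorem 2.1.** *Let $\phi$ saturate smoothly and let $\Delta$ be any slice disk. Then there is a full rank autoencoder $F:\mathbb R^4\to\mathbb R^4$ with activation function $\phi$ and an attractive point $x^*$ such that*
$$B(x^*)\cong\mathcal R(\Delta).$$
*In particular, infinitely many pairwise non-diffeomorphic exotic $\mathbb R^4$'s occur as basins. If $\phi$ is bounded, every autoencoder whose weights and biases are sufficiently close to those of $F$ also has a basin diffeomorphic to $\mathcal R(\Delta)$.*

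The saturating layers turn $\mathbb R^4$ into a cube, and $\mathcal R(\Delta)$ is the open cube minus the intersection of nested tubes $N_0\supset N_1\supset\cdots$. We construct a self-embedding of the cube that pulls each tube back to the next and attracts the complement of $N_0$ to a point. A network can only approximate this embedding, so we also have to show that a small perturbation preserves all of the infinitely many tubes.

We first describe the tubes, following Casson [5].

**The Whitehead pattern.** Identify $S^2=\mathbb C\cup\{\infty\}$ with the unit sphere of $\mathbb R^3$ by stereographic projection. The map $(\xi,w)\mapsto(\sqrt{1-|w|^2}\,\xi,w)$ identifies $S^2\times\mathbb D^\circ$ with $S^4\setminus c$, where $c=\{0\}\times S^1$. It takes $\mathbb D\times\mathbb D^\circ$ to $B^4\setminus c$, where $B^4$ is a hemisphere and $c$ is an unknot in $\partial B^4$. The involution $z\mapsto1/\bar z$ of $S^2$ becomes the reflection in $\partial B^4$.

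Choose $\omega\subset\partial B^4$ so that $c\cup\omega$ is a Whitehead link. Thus $\omega$ is unknotted and has linking number zero with $c$. Let $P\subset B^4\setminus c$ be obtained from an embedded disk in $\partial B^4$ bounded by $\omega$ by pushing its interior into $B^4$. Let
$$p=(p_1,p_2):\mathbb D\times\mathbb C\to\mathbb D\times\mathbb D^\circ$$
be an orientation preserving parametrization of a tubular neighbourhood of $P=p(\mathbb D\times\{0\})$, with $|p_1(z,w)|=1$ exactly when $|z|=1$. After making $p$ a product near the boundary and stretching the collar, we may assume that
$$
\begin{aligned}
p(r\zeta,w)&=(r\,p_1(\zeta,w),\,p_2(\zeta,w)) &&\text{for } \tfrac12\le r\le1,\ |\zeta|=1,\\
|p_1(z,w)|&<\tfrac12 &&\text{for } |z|<\tfrac12 .
\end{aligned}\tag{1}
$$

Put $Q=\mathbb D\times\mathbb D$. The space $\kappa=Q\setminus p(\mathbb D\times\mathbb D^\circ)$, with attaching region $\mathbb D\times S^1$, is a $2$-handle with one self-plumbing. Indeed, the usual Kirby diagram of such a handle is the Whitehead link with $\omega$ dotted and $c$ as the $0$-framed attaching circle. The next stage of a Casson tower is attached along the $0$-framed meridian $p(\mathbb D\times S^1)$ of $P$; see [10, Chapter 6] and [8, Section 2]. We choose the handedness of the link so that the double point is positive.

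**The tubes.** Let $C=[0,1]^4$ and $\Gamma=(0,1)^3\times\{0\}$, and fix $0<\delta<1$. Regard $C$ as the four-ball, with corners. After an isotopy, $\Delta$ has an orientation preserving tubular neighbourhood
$$e:\mathbb D\times\mathbb C\to(0,\delta)^3\times[0,\delta),\qquad e^{-1}(\Gamma)=S^1\times\mathbb C,$$
such that for some $\mu>0$, all $\zeta\in S^1$ and all $r$ near $1$,
$$e(r\zeta,w)=e(\zeta,w)-(0,0,0,\mu\log r).\tag{2}$$
Define
$$N_k=e(p^k(Q)),\qquad M=C\setminus e(\mathbb D\times\mathbb D^\circ),\qquad S=M\cap N_0=e(\mathbb D\times S^1).$$
Then $M$ is the slice disk complement, and the sets $e(p^k(\kappa))$, $k\ge0$, are the successive stages of $CH^+$. The union of all these sets is $C\setminus\bigcap_kN_k$. Hence
$$\mathcal R(\Delta)\cong C^\circ\setminus\bigcap_{k\ge0}N_k.\tag{3}$$

The proof of Theorem 2.1 rests on three lemmas. The first straightens $N_1$. Its starting point is the observation, going back to Gordon and Sumners [11], that a Whitehead doubled disk and its mirror image form an unknotted sphere.

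**Lemma 2.2.** *There is a smooth embedding $\Psi:C\to\mathbb C^2$ such that*

1. *$\Psi\circ e\circ p$ is the identity on $Q$;*
2. *$\Psi^{-1}(\mathbb C\times\mathbb D)=N_1$;*
3. *$\Psi(M)$ lies in a four-ball that is disjoint from $\mathbb C\times\mathbb D$.*

*Proof.* Use the reflections $z\mapsto1/\bar z$ and $x_4\mapsto-x_4$ to extend $p$ and $e$ to
$$\hat p:S^2\times\mathbb C\to S^2\times\mathbb D^\circ,\qquad \hat e:S^2\times\mathbb C\to\mathbb R^4\subset S^4 .$$
By (1) and (2), these are smooth embeddings.

The sphere $\hat P=\hat p(S^2\times\{0\})\subset S^4\setminus c$ is the double of the boundary parallel disk $P$. So it bounds a three-ball $\beta_0\subset S^4$, and $\pi_1(S^4\setminus\hat P)=\mathbb Z$. The circle $c$ is null-homologous in $\partial B^4\setminus\omega$, and hence null-homotopic in $S^4\setminus\hat P$. Homotopic embedded circles in a four-manifold are ambient isotopic. Thus a compactly supported diffeomorphism of $S^4\setminus\hat P$ moves $c$ off $\beta_0$. The inverse image of $\beta_0$ is a three-ball in $S^4\setminus c=S^2\times\mathbb D^\circ$ bounded by $\hat P$.

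Put $\nu=\hat e\circ\hat p$ and $\Sigma=\nu(S^2\times\{0\})$, and note that $\nu^{-1}(C)=\mathbb D\times\mathbb C$. By the preceding paragraph, $\Sigma$ bounds a three-ball $\beta\subset\hat e(S^2\times\mathbb D^\circ)$. This ball is disjoint from $M$. By the disk theorem, $\Sigma$ is unknotted and $S^4\setminus\beta\cong\mathbb R^4$. Therefore the compact set $M$ lies in a four-ball $E$ disjoint from $\Sigma$.

Choose a diffeomorphism $\Theta:S^4\setminus\{\nu(\infty,0)\}\to\mathbb C^2$ that takes the rest of $\Sigma$ onto $\Pi=\mathbb C\times\{0\}$. The embedding $h=\Theta\circ\nu:\mathbb C^2\to\mathbb C^2$ satisfies $h^{-1}(\Pi)=\Pi$. After composing $\Theta$ with an affine map preserving $\Pi$, we have $h(0)=0$ and $Dh(0)=I$. The maps $h_t(x)=h(tx)/t$ form an isotopy from the identity to $h$, whose velocity is tangent to $\Pi$ along $\Pi$. Cutting off the velocity and integrating gives a diffeomorphism $\tilde h$ of the pair $(\mathbb C^2,\Pi)$ that equals $h$ on $2\mathbb D\times\mathbb D$. Replacing $\Theta$ by $\tilde h^{-1}\circ\Theta$, we obtain
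$$\Theta\circ\nu=\mathrm{id}\quad\text{on }2\mathbb D\times\mathbb D .$$

The compact set $\Theta(C)$ meets $\Pi$ in $\mathbb D\times\{0\}$, and it meets $2\mathbb D\times\mathbb D$ in $Q$. The compact set $\Theta(E)$ misses $\Pi$. Hence, for small $\varepsilon>0$,
$$\Theta(C)\cap(\mathbb C\times\varepsilon\mathbb D)=\mathbb D\times\varepsilon\mathbb D,\qquad \Theta(E)\cap(\mathbb C\times\varepsilon\mathbb D)=\emptyset.\tag{4}$$
Take a compactly supported diffeomorphism $\lambda$ of $\mathbb C$ with $\lambda(w)=\varepsilon w$ on $\mathbb D$. Define a diffeomorphism $\Phi$ of $C$ by $\Phi(\nu(z,w))=\nu(z,\lambda(w))$ on the image of $\nu$, and as the identity elsewhere. It fixes $M$ pointwise. Let $\Psi$ be $\Theta\circ\Phi$ followed by $(z,w)\mapsto(z,w/\varepsilon)$. Property 1 holds by construction, and properties 2 and 3 follow from (4). ∎

Let $T=S^1\times\mathbb D$ with its flat metric, and let $q=p|_T:T\to T$. On the collar
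$$Z=e(\{\tfrac34\le|z|\le1\}\times\mathbb D)$$
we give the point $e(r\zeta,w)$ the coordinates $(r,y)$, where $y=(\zeta,w)\in T$. Then $N_0\cap\Gamma$ is the subset $\{r=1\}$ of $Z$. Call a tangent vector $(v_r,v_y)$ at a point of $Z$ *steep* if it is nonzero and $\|v_y\|\le|v_r|$. Call it *strictly steep* if the inequality is strict.

**Lemma 2.3.** *There are a smooth embedding $f:C\to(0,\delta)^4$ and a closed round ball $U\subset C^\circ\setminus N_0$ such that*

1. *$f^{-1}(N_k)=N_{k+1}$ for all $k\ge0$;*
2. *$f(M)\subset U^\circ$, and $\|Df\|<1$ on $U$;*
3. *for $x\in Z\cap N_1$, the point $f(x)$ lies in $Z\cap\{r>\frac34\}$, and $Df(x)^{-1}$ maps steep vectors to strictly steep vectors.*

*Proof.* Choose $0<\eta<1$ with $\eta\max_T\|Dq\|<1$. Choose a smooth function $s:[0,\infty)\to[0,1)$ with $s'>0$ such that
$$s(r)=r\ \text{ on }[0,\tfrac12],\qquad s(r)=\tfrac78+\eta\,(r-\tfrac78)\ \text{ on }[\tfrac34,1].$$
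Then $\sigma(r\zeta,w)=(s(r)\zeta,w)$ defines an embedding $\sigma:\mathbb C^2\to\mathbb D^\circ\times\mathbb C$. Put $f_0=e\circ\sigma\circ\Psi$. Lemma 2.2 gives
$$f_0^{-1}(N_0)=N_1,\qquad f_0\circ e\circ p=e\circ\sigma\ \text{ on }Q.\tag{5}$$

By (1), a point $(r\zeta,w)\in Q$ with $r\ge\frac12$ belongs to $p^k(Q)$ if and only if $(\zeta,w)\in q^k(T)$. The map $\sigma$ changes only $r$, and it is the identity for $r\le\frac12$. So for $x\in Q$ we have $\sigma(x)\in p^k(Q)$ if and only if $x\in p^k(Q)$. Together with (5), this proves property 1 for $f_0$.

On $Z\cap N_1$, equation (5) reads $f_0(r,q(y))=(s(r),y)$. Here $s(r)>\frac34$, and the inverse of the derivative is
$$(v_r,v_y)\mapsto(v_r/\eta,\ Dq\,v_y).$$
This proves property 3 for $f_0$.

By Lemma 2.2(3), $f_0(M)$ lies in a four-ball contained in the open set $O=e(\mathbb D^\circ\times(\mathbb C\setminus\mathbb D))$. Let $U\subset O$ be a round ball about the centre of this four-ball. Shrinking the four-ball radially in its own coordinates gives diffeomorphisms $\chi$, compactly supported in $O$, whose restrictions to the four-ball are arbitrarily $C^1$-close to the constant map onto its centre. Since $U\subset M$, the map $f=\chi\circ f_0$ has property 2 for a suitable $\chi$. Since $\chi$ is the identity near $N_0$, properties 1 and 3 are retained. ∎

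For a continuous map $g:C\to C$, let $A(g)=\bigcap_{k\ge0}g^{-k}(N_0)$ be the compact set of points that never leave $N_0$. By Lemma 2.3(1) and (3),
$$C^\circ\setminus A(f)\cong\mathcal R(\Delta).$$
The next proof combines two standard tools, invariant cones and Thom's vector field method for isotopies.

**Lemma 2.4.** *Every smooth map $g:C\to C^\circ$ that is sufficiently $C^1$-close to $f$ has a fixed point $y^*\in U^\circ$ which attracts $U$ uniformly. The set of points attracted to $y^*$ is $C\setminus A(g)$, and $C^\circ\setminus A(g)\cong\mathcal R(\Delta)$.*

*Proof.* There is a convex $C^1$-neighbourhood $\mathcal U$ of $f$ in which every $g$ has the following properties.

- (i) $g(C)\subset C^\circ$, and $Dg$ is invertible everywhere.
- (ii) $g(M)\subset U^\circ$, and $\|Dg\|<1$ on $U$.
- (iii) If $x\in Z$ and $g(x)\in N_0$, then $g(x)\in Z$ and $Dg(x)^{-1}$ maps steep vectors to steep vectors.

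Only (iii) needs an argument. Suppose it fails for maps $g_m\to f$ at points $x_m\to x$. Then $x\in Z\cap f^{-1}(N_0)=Z\cap N_1$. The set $Z\cap\{r>\frac34\}$ is open in $N_0$, and the steep unit vectors form a compact set. So Lemma 2.3(3) gives a contradiction for large $m$.

By (ii), $g$ is a contraction of $U$, and every orbit that meets $M$ stays in $U$ from the next step on. This proves the statements about $y^*$. It also shows that
$$g^k(x)\in N_0\quad\Longrightarrow\quad g^j(x)\in N_0\setminus S\ \text{ for }0\le j<k.\tag{6}$$

*Transversality.* We claim that $g^k|_\Gamma$ is transverse to $S$ for every $g\in\mathcal U$ and every $k$. Let $x\in\Gamma$ and $g^k(x)\in S$. By (6) and (iii), the points $x,g(x),\dots,g^k(x)$ all lie in $Z$. The vector $\partial_r$ at $g^k(x)$ is steep and tangent to $S$. By (iii), its inverse image under $Dg^k(x)$ is steep, and so is not tangent to $\Gamma$. Therefore $Dg^k(x)(T_x\Gamma)$ and $\partial_r$ span $\mathbb R^4$, which proves the claim.

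*Isotopy.* Put $g_t=(1-t)f+tg\in\mathcal U$ and
$$\mathcal B=\{(t,x)\in[0,1]\times(C^\circ\cup\Gamma):x\notin A(g_t)\},\qquad \mathcal S_k=\{(t,x):g_t^k(x)\in S\}.$$
The set $\mathcal B$ is open in $[0,1]\times(C^\circ\cup\Gamma)$. By (ii) and (6), the $\mathcal S_k$ are pairwise disjoint compact subsets of $\mathcal B$, and for $k\ge1$ they miss $[0,1]\times M$. They form a locally finite family in $\mathcal B$. Indeed, each point of $\mathcal B$ has a neighbourhood on which $g_t^k(x)\in U^\circ$ for some fixed $k$, and this neighbourhood misses all $\mathcal S_j$ with $j\ge k$.

Near $S$ let $u(e(z,w))=|w|^2-1$, and near $\mathcal S_k$ let $u_k(t,x)=u(g_t^k(x))$. By (i), at each point $(t,x)\in\mathcal S_k$ there is a vector $\xi\in\mathbb R^4$ with $\partial_\xi u_k\ne0$. If $x\in\Gamma$, the claim lets us take $\xi$ tangent to $\Gamma$. Near this point, the field
$$\partial_t-\frac{\partial_tu_k}{\partial_\xi u_k}\,\xi$$
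is tangent to $\mathcal S_k$ and to $[0,1]\times\Gamma$. For $k\ge1$ we use these fields on neighbourhoods that miss $[0,1]\times M$ and all other $\mathcal S_j$. On the complement of $\bigcup_{k\ge1}\mathcal S_k$ we use $\partial_t$. A partition of unity yields a smooth field $\partial_t+Y$ on $\mathcal B$, where $Y$ has no $t$-component and vanishes over $M$. This field is tangent to $[0,1]\times\Gamma$ and to every $\mathcal S_k$.

All its trajectories are defined on the whole interval $0\le t\le1$. This is clear over $M$. Every other point of $\mathcal B$ lies in one of the compact sets
$$\mathcal K_k=\{(t,x):x\in N_0,\ g_t^k(x)\in M\}\subset\mathcal B .$$
The frontier of $\mathcal K_k$ in $\mathcal B$ is contained in the invariant set $\mathcal S_0\cup\mathcal S_k\subset\mathcal K_k$. So no trajectory leaves $\mathcal K_k$, in either direction of time.

The flow from $t=0$ to $t=1$ thus restricts to a diffeomorphism $C^\circ\setminus A(f)\to C^\circ\setminus A(g)$. ∎

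*Proof (Theorem 2.1).* Invertible affine changes of the argument and the value of $\phi$ can be absorbed in the weights and biases. So we may assume that $\phi$ is smooth with $\phi'>0$ on $J=(-\infty,0)$ and that $\inf\phi=0$. As $\phi$ is bounded on $J$, it is not affine there, and $\phi''(a)\neq0$ for some $a\in J$.

If $\phi$ is bounded, let $\psi_0=\phi$. Otherwise let $\psi_0(x)=-\phi(-1-\phi(x))$. In both cases $\psi_0$ is bounded and monotonically increasing, and on $J$ it is smooth with positive derivative. Let $\psi$ be its increasing affine rescaling with infimum $0$ and supremum $1$. Applied to each coordinate, $\psi$ is a full rank network function $\mathbb R^4\to C$.

Put $\delta=\psi(-1)$, and choose a diffeomorphism $\tilde\psi:\mathbb R\to(0,1)$ that agrees with $\psi$ on $(-\infty,-1]$. By monotonicity, every subset of $[0,\delta)^4$ has the same inverse image under $\psi$ as under $\tilde\psi$.

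Take $f$ from Lemma 2.3 for this $\delta$. Proposition 3.1 below gives a full rank network function $G$ that approximates the embedding $\tilde\psi^{-1}\circ f$ in $C^1(C)$ as closely as we wish. For inputs in $C$, it evaluates $\phi$ only in $J$. If the approximation is close enough, then $G(C)\subset(-\infty,-1)^4$, and Lemma 2.4 applies to $g=\psi\circ G|_C=\tilde\psi\circ G|_C$. Define
$$F=G\circ\psi,\qquad x^*=G(y^*).$$
Then $\psi(x^*)=y^*$, $\psi\circ F^k=g^k\circ\psi$ and $F^{k+1}=G\circ g^k\circ\psi$. Hence $x^*$ attracts its neighbourhood $\psi^{-1}(U^\circ)$ uniformly, and $F^k(x)\to x^*$ if and only if $\psi(x)\notin A(g)$. Since $A(g)\subset N_0\subset[0,\delta)^4$, we obtain
$$B(x^*)=\mathbb R^4\setminus\tilde\psi^{-1}(A(g))\cong C^\circ\setminus A(g)\cong\mathcal R(\Delta).$$

Finally, let $\phi$ be bounded. A small change of all weights and biases turns $F$ into $G_1\circ\psi\circ\alpha$, where $\alpha$ is affine and close to the identity, and the parameters of $G_1$ are close to those of $G$. This map is conjugate by $\alpha$ to $(\alpha\circ G_1)\circ\psi$. For inputs in $C$, the network $\alpha\circ G_1$ still evaluates $\phi$ only in $J$. It is therefore smooth on $C$ and $C^1$-close to $G$, and the same argument applies. ∎

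### 2.2. Surjective activation functions

For surjective activation functions there are no exotic basins, even when $\phi$ is merely continuous.

**Theorem 2.5.** *Let $F$ be an autoencoder on $\mathbb R^n$ of width at most $n$ with surjective activation function, and let $x^*$ be attractive. If $F$ has full rank, or if $B(x^*)$ is contractible, then $B(x^*)\cong\mathbb R^n$.*

**Corollary 2.6.** *Suppose that $\phi$ is smooth with $\phi'>0$ outside a finite set. Then some autoencoder on $\mathbb R^4$ of width at most four with activation function $\phi$ has an exotic $\mathbb R^4$ as a basin if and only if $\phi$ is not surjective.*

The corollary follows from Theorems 2.1 and 2.5, since such a $\phi$ saturates smoothly when it is not surjective.

The full rank case of Theorem 2.5 adapts the argument for flows in [23]. We use two classical results.

- (Brown–Stallings, see [18].) If each compact subset of a smooth $n$-manifold lies in an open subset diffeomorphic to $\mathbb R^n$, then the manifold is diffeomorphic to $\mathbb R^n$.
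- (McMillan, Stallings, see [6, Proposition 2.1].) If $V$ is a contractible smooth $(n-1)$-manifold without boundary, then $V\times\mathbb R\cong\mathbb R^n$.

Call $\Lambda:\mathbb R^n\to\mathbb R^n$ a *proper limit* if it is the locally uniform limit of diffeomorphisms $\Lambda_m$ of $\mathbb R^n$ such that $\bigcup_m\Lambda_m^{-1}(K)$ is bounded for each compact $K$. Compositions of proper limits are proper limits.

Let $\rho_m$ be a mollifier supported in $[-1/m,1/m]$. The functions
$$\phi_m(x)=(\phi*\rho_m)(x)+x/m\tag{7}$$
are diffeomorphisms of $\mathbb R$ and converge locally uniformly to $\phi$. They satisfy $\phi_m(x)\ge\phi(x-1)$ for $x\ge0$ and $\phi_m(x)\le\phi(x+1)$ for $x\le0$. So a surjective $\phi$, applied to each coordinate, is a proper limit.

**Lemma 2.7.** *Let $\Lambda$ be a proper limit and let $\Omega\subset\mathbb R^n$ be open. If $\Omega\cong\mathbb R^n$, then $\Lambda^{-1}(\Omega)\cong\mathbb R^n$. If $\Lambda^{-1}(\Omega)$ is contractible, then so is $\Omega$.*

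*Proof.* The definition implies that $\Lambda\circ\Lambda_m^{-1}\to\mathrm{id}$ locally uniformly.

Let $\Omega\cong\mathbb R^n$ and let $K\subset\Lambda^{-1}(\Omega)$ be compact. Choose an $n$-ball $E\subset\Omega$ with $\Lambda(K)\subset E^\circ$. For large $m$ we have $K\subset\Lambda_m^{-1}(E^\circ)\subset\Lambda^{-1}(\Omega)$, and the Brown–Stallings theorem applies.

Now let $\Lambda^{-1}(\Omega)$ be contractible and let $\gamma:S^j\to\Omega$ be continuous, $j\ge0$. For large $m$, the map $\Lambda\circ\Lambda_m^{-1}\circ\gamma$ is homotopic to $\gamma$ in $\Omega$ along straight lines. It factors through $\Lambda^{-1}(\Omega)$, so $\gamma$ is null-homotopic. By Whitehead's theorem, $\Omega$ is contractible. ∎

*Proof (Theorem 2.5).* Write $B=B(x^*)$ and choose $U_\varepsilon(x^*)\subset B$. If $F$ has full rank, every $F^k$ is a proper limit, so $F^{-k}(U_\varepsilon(x^*))\cong\mathbb R^n$. Each compact subset of $B$ lies in one of these subsets of $B$. Hence $B\cong\mathbb R^n$.

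Otherwise, split the network just before the first matrix of rank less than $n$. This gives $F=G\circ\Lambda$, where $\Lambda$ is a proper limit and $G$ is constant on all lines parallel to a kernel vector of that matrix. Thus $\Omega=G^{-1}(B)\cong V\times\mathbb R$ with $V$ open in $\mathbb R^{n-1}$, and $B=\Lambda^{-1}(\Omega)$. If $B$ is contractible, then so is $V$ by Lemma 2.7. It follows that $\Omega\cong\mathbb R^n$, and Lemma 2.7 gives $B\cong\mathbb R^n$. ∎

### 2.3. Homology of basins of attraction

By Alexander duality, (B2) says for $n\ge2$ that $H_{n-1}(B(x^*))=0$. The next result lists all restrictions of this kind.

**Theorem 2.8.** *Let $n\ge2$.*

1. *Let $B$ be a basin of an autoencoder on $\mathbb R^n$ of width at most $n$. Then $\tilde H_j(B)=0$ for $j\ge n-1$, and $\tilde H_j(B)$ is torsion-free for $j\in\{0,n-3,n-2\}$.*
2. *Every sequence of finitely generated abelian groups that satisfies these conditions is the reduced homology of a basin of a tanh autoencoder on $\mathbb R^n$ of width $n$.*

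The conditions in degrees $n-1$ and $n-3$ are caused by the width bound. The others hold for every open subset of $\mathbb R^n$. The proof of part 1 starts, as in [16], by approximating the network with injective maps.

*Proof.* 1. Pad the weight matrices with zeros to size $n\times n$, approximate them by invertible matrices, and use (7). This shows that every $F^k$ is a locally uniform limit of diffeomorphisms of $\mathbb R^n$.

Let $K\subset B$ be compact and nonempty, and let $O_1\supset K$ be a round open ball. Choose $\varepsilon$ and $k$ with $U_{3\varepsilon}(x^*)\subset B$ and $F^k(K)\subset U_\varepsilon(x^*)$. Choose a diffeomorphism $h$ with $\|h-F^k\|<\varepsilon$ on $O_1$, and put $O_2=h^{-1}(U_{2\varepsilon}(x^*))$. Then
$$K\subset O_1\cap O_2\subset B .$$
Both $O_1$ and $O_2$ are contractible. The Mayer–Vietoris sequence and Alexander duality give isomorphisms
$$\tilde H_j(O_1\cap O_2)\simeq\tilde H_{j+1}(O_1\cup O_2)\simeq\check H^{\,n-j-2}\big(S^n\setminus(O_1\cup O_2)\big),$$
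with reduced Čech cohomology on the right. For a nonempty compact set, this cohomology vanishes in negative degrees and is torsion-free in degrees $0$ and $1$. So $O_1\cap O_2$ satisfies the stated conditions. Any cycle in $B$, together with any chain that bounds a multiple of it, is supported in some $K$. Hence $B$ satisfies them too.

2. We first realize the groups by a compact polyhedron in $\mathbb R^{n-1}$. A summand $\mathbb Z$ in degree $1\le j\le n-2$ is realized by a sphere. A summand $\mathbb Z/d$ can occur only in degrees $1\le j\le n-4$. To realize it, take a simple closed curve on the boundary of a solid torus in $\mathbb R^3$ that runs $d$ times along the core. Join it radially to the core, and cone it off in $\mathbb R^4$. This gives a Moore space for $\mathbb Z/d$ in degree one, and its $(j-1)$-fold suspension lies in $\mathbb R^{j+3}\subset\mathbb R^{n-1}$. Now join disjoint polyhedral copies of these spaces in a row by arcs, and add isolated points for degree zero.

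Let $V\subset(-1,1)^{n-1}$ be a smooth regular neighbourhood of the polyhedron [12]. Write $V=\{v_0\le0\}$, where $v_0$ is smooth and has $0$ as a regular value. Apply Proposition 3.1 to the map $(y,t)\mapsto(y,t+v_0(y))$, set $t=0$, and keep the last coordinate. This gives a tanh network function $v$ of width $n$ that is $C^1$-close to $v_0$ on $[-1,1]^{n-1}$. Regular sublevel sets are stable under such perturbations. So $0$ is a regular value of the network function
$$u(x)=v(\tanh x_1,\dots,\tanh x_{n-1}),$$
and $\{u<0\}\cong V^\circ\times\mathbb R$.

Choose $x_0$ and $\xi$ so that $b(t)=u(x_0+t\xi)$ satisfies $b(0)=0$ and $b'>0$ on $[-1,1]$. Define
$$F(x)=x_0+\tanh(\lambda u(x))\,\xi .$$
On the segment $x_0+[-1,1]\xi$, the map $F$ acts as the increasing function $\theta(t)=\tanh(\lambda b(t))$. The negative fixed points of $\theta$ are the solutions of $\operatorname{artanh}(t)/b(t)=\lambda$ in $(-1,0)$. The left side is bounded away from the endpoint $-1$, and near that endpoint it is strictly monotone and tends to $+\infty$. So for large $\lambda$ there is exactly one solution $t^*$, with $\theta(t)>t$ on $[-1,t^*)$ and $\theta(t)<t$ on $(t^*,0)$.

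Thus $t^*$ attracts $[-1,0)$ locally uniformly, while $[0,1]$ is invariant. It follows that $B(x_0+t^*\xi)=\{u<0\}$. ∎

### 2.4. Discussion

1. The HardTanh example in [2] shows that (B3) needs surjectivity, because otherwise the basin may be disconnected. Theorem 2.1 shows more for the strong form of (B3) in Theorem 2.5. In dimension four, surjectivity cannot be replaced even by the assumption that the basin is homeomorphic to $\mathbb R^4$. This remains so when $F$ is injective and real analytic with invertible Jacobian, as it is for tanh.

2. For tanh, exotic basins occur on a nonempty open set of parameters. At a suitable depth, an autoencoder of width four with independent Gaussian weights and biases therefore has one with positive probability. We obtain no bound on this depth or probability, and we make no claim about trained networks.

3. The phenomenon requires iteration: a decision region $\{u>0\}\subset\mathbb R^4$ of a tanh network of any width is never exotic. Indeed, the proper function $\|x\|^2+1/u(x)$ on this region has finitely many critical values, by o-minimality [22]. So the region is diffeomorphic to the interior of a compact smooth submanifold of $\mathbb R^4$. If the region is homeomorphic to $\mathbb R^4$, the boundary of this submanifold is simply connected, and hence is a three-sphere by Perelman's theorem. The interior is then diffeomorphic to $\mathbb R^4$ by Mazur's argument [17].

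4. Theorem 2.8 excludes sets that pass the earlier tests. Take an open regular neighbourhood in $\mathbb R^4$ of a projective plane with a ray attached. It satisfies the conclusions of (B1)–(B3). Its reduced homology is finite, so the integer linking numbers used in [21, 24] vanish between it and its complement. But its first homology group is $\mathbb Z/2$, so it is not even homotopy equivalent to a basin of an autoencoder on $\mathbb R^4$ of width at most four.

5. ReLU and HardTanh are not surjective and do not saturate smoothly. Whether they admit exotic basins at width four remains open.

## 3. Approximation of embeddings at bounded width

It remains to prove the approximation result used above. Approximation of diffeomorphisms is known for several invertible and narrow architectures [13, 14]. We need convergence of derivatives and cannot afford an extra neuron, so we include a proof. The method, which generates polynomial vector fields by brackets of simple ones, is taken from [1, 7].

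Let $\phi$ be smooth on an open interval $J$. For compact $K\subset\mathbb R^n$, let $\mathcal N(K)$ be the set of full rank autoencoders that evaluate $\phi$ only in $J$ when the input lies in $K$. It includes the invertible affine maps.

**Proposition 3.1.** *Let $n\ge2$, and suppose that $\phi'(a)\phi''(a)\ne0$ for some $a\in J$. Then every smooth embedding $f$ of a closed cube $C\subset\mathbb R^n$ into $\mathbb R^n$ is a $C^1(C)$-limit of elements of $\mathcal N(C)$.*

*Proof.* Let $d_K$ denote the $C^1(K)$-distance to $\mathcal N(K)$. Let $\mathcal G$ be the set of smooth maps $\tau:\mathbb R^n\to\mathbb R^n$ with $d_K(\tau)=0$ for every closed round ball $K$. It is closed under composition and under $C^1$-limits on compact sets. Let $\mathcal L$ be the set of smooth vector fields $X$ such that, for every such $K$,
$$d_K(\mathrm{id}+tX)=o(|t|)\qquad(t\to0).$$
We record four properties of $\mathcal L$. All error terms are meant in $C^1$ on compact sets.

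(a) $\mathcal L$ contains the affine fields and is closed under $C^1$-limits on compact sets. It is a vector space, because the composition of $\mathrm{id}+tX+o(t)$ and $\mathrm{id}+tY+o(t)$ is $\mathrm{id}+t(X+Y)+o(t)$.

(b) If $X\in\mathcal L$ is complete, its flow maps $\tau_s$ belong to $\mathcal G$. Given $K$ and $s$, take a ball $K'$ whose interior contains the trajectories from $K$ up to time $s$. Take $G_t\in\mathcal N(K')$ with $G_t=\mathrm{id}+tX+o(t)$ on $K'$. Then $(x,A)\mapsto(G_t(x),DG_t(x)A)$ is a one-step method for the system $\dot x=X(x)$, $\dot A=DX(x)A$. Its local error is $o(t)$, uniformly for $x\in K'$ and bounded $A$. By the discrete Gronwall inequality, $(G_{s/m})^m$ lies in $\mathcal N(K)$ for large $m$ and converges to $\tau_s$ in $C^1(K)$.

(c) If $\tau$ and $\tau^{-1}$ belong to $\mathcal G$, then $\mathcal L$ is invariant under pullback by $\tau$, since
$$\tau^{-1}\circ(\mathrm{id}+tX+o(t))\circ\tau=\mathrm{id}+t\,\tau^*X+o(t).$$
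In particular, $\mathcal L$ is invariant under linear changes of coordinates. Moreover, if $X,Y\in\mathcal L$ and $Y$ is complete with flow $\tau_s$, then $[Y,X]=\lim_{s\to0}(\tau_s^*X-X)/s$ belongs to $\mathcal L$.

(d) $x_1^2\partial_1\in\mathcal L$. With $c_0=\phi''(a)/(2\phi'(a))$ we have
$$\frac{\phi(a+\varepsilon x)-\phi(a)}{\varepsilon\,\phi'(a)}=x+c_0\varepsilon x^2+O(\varepsilon^2).$$
Use this layer with $\varepsilon=t/c_0$ in the first coordinate and $\varepsilon=t^2$ in the others.

For $k\ge1$ we have the identities
$$[x_1^k\partial_2,\,x_1^2\partial_1]=-k\,x_1^{k+1}\partial_2,\qquad x_1^k\partial_1=\tfrac k2\,[x_1^{k-1}\partial_2,\,x_2^2\partial_2]-[x_2\partial_1,\,x_1^k\partial_2].$$
The first entry of each bracket is a complete field. By induction, the first identity puts all $x_1^k\partial_2$ in $\mathcal L$, and the second then puts all $x_1^k\partial_1$ in $\mathcal L$. By linear invariance, $\mathcal L$ contains $\ell(x)^k\xi$ for every linear form $\ell$ and every vector $\xi$. Together with the constant fields, these span the polynomial fields. So by (a), $\mathcal L$ contains all smooth fields.

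By (b), $\mathcal G$ contains the flows of all compactly supported fields. The time-one map of a compactly supported time-dependent field is a $C^1$-limit of compositions of such flows, so it lies in $\mathcal G$ as well.

Finally, after affine changes we may assume that $0\in C$, $f(0)=0$ and $Df(0)=I$. The maps $f_s(x)=f(sx)/s$ form an isotopy from the inclusion of $C$ to $f$. Extending its velocity to a compactly supported field shows that $f$ is the restriction of such a time-one map. ∎

## 4. Conclusion

For surjective activation functions and invertible weights, every basin of a width bounded autoencoder is diffeomorphic to Euclidean space. For smoothly saturating activation functions, width four already produces infinitely many exotic $\mathbb R^4$'s, and for bounded ones these persist under perturbation of the parameters. On finitely generated homology, the width bound imposes vanishing in degree $n-1$ and absence of torsion in degree $n-3$, and nothing further. The existence of exotic basins for ReLU and HardTanh is left open.
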